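\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=0.95in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{observation}[lemma]{Observation}
\newtheorem*{conjecture}{Conjecture}
\newcommand{\vote}{\mathsf{vote}}
\newcommand{\uf}{\mathrm{uf}}
\newcommand{\Hi}{\mathrm{Hi}}
\newcommand{\Lo}{\mathrm{Lo}}

\title{Approximating popular matchings:\\ a sharp threshold for witnesses without odd sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a roommates instance $G=(V,E)$ with strict preferences. A matching is popular if it loses no vote of the nodes against another matching. It is fractional popular if it does not lose against fractional matchings either, or equivalently, if it has a dual witness that uses no odd sets. Finding a matching of either kind is NP-hard. We ask how small an unpopularity factor can be reached efficiently when such a matching is known to exist. The previous guarantee was $\mathcal{O}(\log|V|)$, the same as for arbitrary instances.

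For fractional popularity the answer is exactly $3$. We give a linear time algorithm that either finds a matching of unpopularity factor at most $3$ or correctly reports that no fractional popular matching exists, and we prove that every smaller constant is NP-hard. We also show that odd sets change the answer. Assuming the Rich 2-to-1 Conjecture with perfect completeness, reaching any constant factor is NP-hard on instances that have a popular matching.
\end{abstract}

\section{Introduction}

An instance of the roommates problem is a simple graph $G=(V,E)$ in which every node $v$ has a strict order $\succ_v$ on its incident edges. Being unmatched is the worst outcome for every node. For matchings $N$ and $N'$, let $\varphi(N',N)$ be the number of nodes that are better off in $N'$ than in $N$. The \textbf{unpopularity factor} $\uf(N)$, due to McCutchen \cite{McC08}, is the least $\lambda\ge 0$ such that
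\[\varphi(N',N)\le\lambda\cdot\varphi(N,N')\qquad\text{for every matching }N',\]
and it is $\infty$ if there is no such $\lambda$. The matchings with $\uf(N)\le1$ are the \textbf{popular} matchings of G\"ardenfors \cite{Gar75}. The bound $\uf(N)\le 3$ says that no alternative gets more than three quarters of the votes cast.

Popularity is easy to verify but hard to achieve. B\'erczi-Kov\'acs and Kosztol\'anyi \cite{BK23} test it in linear time, while deciding whether a popular matching exists is NP-complete \cite{FKPZ19,GMSZ21}. The existence problem stays hard for \textbf{fractional popular} matchings, which also withstand all fractional matchings \cite{Kav19}. Exact algorithms are known with running time $\mathcal{O}^*(6.463^{|V|})$ for popular matchings \cite{KWY26} and $\mathcal{O}^*(2^{|V|})$ for fractional popular ones \cite{Kav19}.

The two notions differ in their certificates. It is shown in \cite{BK23} that a popular matching has a dual witness whose odd sets are pairwise disjoint and all have the same value. A matching is fractional popular exactly when the odd sets can be avoided altogether. The same paper asks whether its approach to testing can help in finding popular matchings.

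We study the approximate form of this question. Suppose that a popular, or a fractional popular, matching exists. How close to popularity can an efficient algorithm get? As far as we know, neither assumption was known to give anything better than the factor $\mathcal{O}(\log|V|)$ that Huang and Kavitha \cite{HK13} reach in every instance. We find that the answer is governed by the odd sets of the witness.

\subsection*{Our contribution}

All results are for strict preferences.
\begin{enumerate}
\item We give a linear time algorithm that finds a matching of unpopularity factor at most $3$ whenever a fractional popular matching exists (Theorem \ref{thm:alg}). If some popular matching has a witness of the form in \cite{BK23} with at most $t$ odd sets, we reach factor $3+10t$ in time $|V|^{2t+\mathcal{O}(1)}$ (Corollary \ref{cor:t}).
\item The constant $3$ is optimal unless $\mathrm{P}=\mathrm{NP}$. For every $\lambda<3$ it is NP-hard to distinguish instances that have a fractional popular matching from instances in which every matching has unpopularity factor above $\lambda$ (Theorem \ref{thm:three}).
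\item If only a popular matching is promised, the same problem is NP-hard for every constant $\lambda$, provided that the Rich 2-to-1 Conjecture holds with perfect completeness (Theorem \ref{thm:odd}). This is the only result that depends on the conjecture.
\end{enumerate}

Section \ref{sec:prev} collects earlier results and the tools that we use. Section \ref{sec:alg} presents the algorithm. In Section \ref{sec:hard} we build one family of instances and derive both hardness results from it.

\section{Previous results}\label{sec:prev}

\subsubsection*{Some notations}

We add a loop $vv$ at each node $v$ and place it last in $\succ_v$. The word edge will not include loops. For a matching $M$, let $M(v)$ be the edge of $M$ at $v$, or the loop if $v$ is unmatched. For edges or loops $e,e'$ at $v$, let $\vote_v(e,e')$ be $1$, $0$ or $-1$ according to whether $e\succ_v e'$, $e=e'$ or $e\prec_v e'$. The \textbf{weight} of an edge or loop $e$ is
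\[w_M(e):=\sum_{v\in e}\vote_v(e,M(v)),\]
where a loop has one end. Edges have even weight, and an edge of weight $2$ is \textbf{blocking}. A matching without blocking edges is \textbf{stable}.

A \textbf{fractional matching} $p$ gives nonnegative values to edges and loops, with total $1$ at every node. Matchings, completed by loops, are special cases. Put
\[\vote_v(e,p):=\sum_{e'\ni v}p_{e'}\vote_v(e,e'),\qquad \Delta(p',p):=\sum_e p'_e\sum_{v\in e}\vote_v(e,p).\]
Then $\Delta(p',p)=-\Delta(p,p')$ and $\Delta(p,M)=\sum_e p_ew_M(e)$. A matching $M$ is fractional popular if $\Delta(p,M)\le0$ for every fractional matching $p$. In \cite{Kav19} these matchings are called truly popular.

\subsection{Dual witnesses}

A \textbf{dual witness} of $M$ consists of numbers $\alpha_v$ on the nodes and $y_Z\ge0$ on the odd node sets, such that $\sum_v\alpha_v+\sum_Z y_Z(|Z|-1)/2=0$ and
\begin{equation}\label{eq:wit}
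\alpha_u+\alpha_v+\sum_{Z\ni u,v}y_Z\ge w_M(uv)\quad(uv\in E),\qquad \alpha_v\ge w_M(vv)\quad(v\in V).
\end{equation}
An edge or loop is \textbf{covered} if its inequality holds, and \textbf{tight} if equality holds. A matching with a dual witness is popular, and it is fractional popular if $y=0$. By complementary slackness, every $M(v)$ is tight, and each set with $y_Z>0$ spans $(|Z|-1)/2$ edges of $M$.

\begin{theorem}[Kavitha \cite{Kav19}]\label{thm:kav}
Every fractional popular matching has a dual witness with $\alpha\in\{0,\pm1\}^V$ and $y=0$.
\end{theorem}

\begin{theorem}[B\'erczi-Kov\'acs and Kosztol\'anyi \cite{BK23}]\label{thm:bk}
Every popular matching has a dual witness with $\alpha\in\{0,\pm1\}^V$ in which the sets with $y_Z>0$ are pairwise disjoint and have $y_Z=2$.
\end{theorem}

\subsection{Previous results on the unpopularity factor}

The unpopularity factor of a given matching can be computed in polynomial time \cite{RI18}. Huang and Kavitha \cite{HK13} find a matching of factor $\mathcal{O}(\log|V|)$ in any instance, and give instances where every matching has factor $\Omega(\log|V|)$. They also prove that the least factor is NP-hard to approximate within $4/3-\varepsilon$. Theorem \ref{thm:three} raises this bound to $3-\varepsilon$, already for instances with a fractional popular matching.

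In bipartite graphs, Faenza and Kavitha \cite{FK22} find a matching of factor at most $2$ that costs no more than the cheapest popular matching. There a popular matching always exists and the difficulty lies in the cost.

\subsection{Stable partitions}

In this subsection parallel edges are allowed. A \textbf{stable partition} $T$ splits the nodes into singletons, single edges and directed odd cycles of length at least $3$. Every node $v$ has a \textbf{first} element $f(v)$ and a \textbf{last} element $l(v)$. For a singleton both are its loop, and for an end of a single edge both are this edge. On a cycle, $f(v)$ is the edge leaving $v$ and $l(v)$ is the edge entering $v$. Two conditions are required:
\begin{enumerate}[i)]
\item $f(v)\succ_v l(v)$ for every node of a cycle;
\item no edge $c=uv$ satisfies both $c\succ_u l(u)$ and $c\succ_v l(v)$.
\end{enumerate}
Note that if $l(v)$ is an edge with other end $w$, then this edge is $f(w)$. We view $T$ as a fractional matching, with value $1/2$ on the edges of its cycles.

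\begin{theorem}[Tan \cite{Tan91}]\label{thm:tan}
A stable partition exists and can be found in linear time. If the instance has a stable matching, then no stable partition contains an odd cycle.
\end{theorem}

The case of parallel edges reduces to simple graphs by the constant size edge gadget of \cite{CF05}; see also \cite{BCF08}.

\section{A linear time algorithm}\label{sec:alg}

We use the doubled graph $G^\pm$ of Kavitha \cite{Kav18}. Every edge $e=uv$ is replaced by two parallel \textbf{copies}, each with sign $+$ at one end and sign $-$ at the other. We write $e_v^\sigma$ for the copy with sign $\sigma$ at $v$, so $e_u^+=e_v^-$. A node prefers the copies where its own sign is $+$ to those where it is $-$, and it orders copies of equal sign as in $G$. Its loop has sign $-$ and stays last. A stable partition of $G^\pm$ gives a fractional matching of $G$ when the signs are forgotten.

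The algorithm is as follows.
\begin{enumerate}
\item Compute a stable partition $S$ of $G$ and a stable partition $D$ of $G^\pm$. From now on $f$ and $l$ refer to $D$, unless stated otherwise.
\item In the graph formed by the edges of $S$ and $D$, let $U$ be the union of the components that contain an odd cycle of $S$. Put $W:=V\setminus U$. If $U$ contains an odd cycle of $D$, report that no fractional popular matching exists and stop.
\item On $U$, let $N$ consist of the edges of $D$.
\item On $W$, the partition $S$ is a matching. Define
\begin{align*}
R^+&:=\{v\in W: l(v)=e_v^+\text{ for some }e\succ_v S(v)\},\\
R^-&:=\{v\in W: f(v)=e_v^-\text{ for some }e\prec_v S(v)\},
\end{align*}
where $e$ may be a loop. For $v\in R^+\cup R^-$ let $N(v)$ be the element $e$ in this definition. For the other nodes of $W$ let $N(v):=S(v)$. Return $N$.
\end{enumerate}

Two of the ingredients are known. The parity of a witness is constant along tight edges, as in the arguments of \cite{Kav18,FKPZ19}. Step 4 is a variant of the lattice operations on stable matchings \cite{GI89}.

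\begin{theorem}\label{thm:alg}
Let a roommates instance with strict preferences be given on $G=(V,E)$. In time $\mathcal{O}(|V|+|E|)$ the algorithm either returns a matching $N$ with $\uf(N)\le3$, or correctly reports that $G$ has no fractional popular matching.
\end{theorem}

The running time follows from Theorem \ref{thm:tan}. The two possible outcomes are justified in Lemmas \ref{lem:no} and \ref{lem:yes}.

\subsection{The negative answer}

The first lemma belongs to the theory of popular half-integral matchings \cite{HK17}. We include its proof.

\begin{lemma}\label{lem:half}
Every matching $M$ satisfies $\Delta(M,S)\le0$ and $\Delta(M,D)\le0$.
\end{lemma}
\begin{proof}
Let $T$ be any stable partition, with its own function $l$, and let $c=uv$ be an edge. We have
\begin{equation}\label{eq:half}
\vote_u(c,T)+\vote_v(c,T)\le0.
\end{equation}
Indeed, we may assume $c\preceq_u l(u)$. If $c\prec_u l(u)$, the first term is $-1$. If $c=l(u)$, the two terms are $0,0$ for a single edge and $-1/2,1/2$ for a cycle edge. Loops never get a positive vote, so $\Delta(M,S)\le0$.

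Now let $e$ be an edge of $G$ at $v$, and let $c'$ be a copy of $e'$ with sign $\sigma$ at $v$ (or the loop, with $\sigma=-1$). The order in $G^\pm$ gives
\[\vote_v(e,e')=\sigma+\vote_v(e_v^+,c')+\vote_v(e_v^-,c').\]
Let $\gamma_v$ be the average sign at $v$ in $D$. Apply (\ref{eq:half}) to both copies of $e=uv$. In $G$ this yields $\vote_u(e,D)+\vote_v(e,D)\le\gamma_u+\gamma_v$.

Raise $\gamma_v$ from $-1$ to $0$ on the singletons of $D$. Then $\vote_v(vv,D)\le\gamma_v$ for all $v$. Also $\sum_v\gamma_v=0$, because every copy has one sign of each kind. Summing over the edges and loops of $M$ gives $\Delta(M,D)\le0$.
\end{proof}

\begin{lemma}\label{lem:no}
If $G$ has a fractional popular matching, then the algorithm does not stop in Step 2.
\end{lemma}
\begin{proof}
Let $M$ be such a matching and take $\alpha$ from Theorem \ref{thm:kav}. For $p\in\{S,D\}$, Lemma \ref{lem:half} gives
\[0\le\Delta(p,M)=\sum_ep_ew_M(e)\le\sum_v\alpha_v=0.\]
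Hence the edges of $S$ and $D$ are tight, and so are those of $M$. Let $V_0:=\{v:\alpha_v=0\}$ and $V_1:=V\setminus V_0$. Since edge weights are even, no edge of $S$, $D$ or $M$ joins $V_0$ to $V_1$.

By (\ref{eq:wit}), $M$ restricts to a stable matching of $G[V_0]$. As $S$ restricts to a stable partition of $G[V_0]$, Theorem \ref{thm:tan} shows that all odd cycles of $S$ lie in $V_1$. Thus $U\subseteq V_1$.

Every node of $V_1$ is matched, and its partner has the opposite value of $\alpha$. Choose for each edge of $M$ in $V_1$ the copy whose signs agree with $\alpha$. We claim that this is a stable matching of $G^\pm[V_1]$. Suppose that $e_w^-=e_v^+$ blocks it. Then $\alpha_w=-1$ and $e\succ_wM(w)$. Moreover, either $\alpha_v=-1$, or $\alpha_v=1$ and $e\succ_vM(v)$. In both cases $w_M(e)>\alpha_v+\alpha_w$, a contradiction.

By Theorem \ref{thm:tan} again, $D$ has no odd cycle in $V_1$, and so none in $U$.
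\end{proof}

\subsection{The returned matching}

\begin{lemma}\label{lem:yes}
If the algorithm does not stop in Step 2, then $N$ is a matching and $\uf(N)\le3$.
\end{lemma}
\begin{proof}
Let $A$ and $B$ be the sets of matched nodes of $U$ whose sign in $D$ is $+$ and $-$, respectively. Then $N$ pairs $A$ with $B$.

\begin{claim}
Step 4 defines a matching on $W$.
\end{claim}
\begin{proof}
The sets $R^+$ and $R^-$ are disjoint because $f(v)\succeq_v l(v)$.

Let $v\in R^+$ with $l(v)=e_v^+$ and $e=vw$. Then $f(w)=e_w^-$. Since $e\succ_vS(v)$ and $e$ does not block $S$, we have $e\prec_wS(w)$, so $w\in R^-$. This gives an injection $R^+\to R^-$.

Let $w\in R^-$. Then $S(w)$ is an edge $e=wv$, and $e_w^-\succ_w f(w)\succeq_w l(w)$. Stability of $D$ gives $l(v)\succeq_v e_v^+$. Equality would mean $f(w)=e_w^-$, which is false. So $v\in R^+$, and $S$ gives an injection $R^-\to R^+$.

Both maps are therefore bijections. Step 4 replaces one perfect matching between $R^+$ and $R^-$ by another.
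\end{proof}

\begin{claim}\label{cl:key}
Let $w\in(U\setminus A)\cup R^-$ and let $e=vw$ satisfy $e\succ_wN(w)$. Then $N(v)\succeq_ve$ and $v\notin B$.
\end{claim}
\begin{proof}
For such a node, $f(w)$ is the copy of $N(w)$ with sign $-$ at $w$, or the loop. Hence $e_w^-\succ_wl(w)$. Stability of $D$ gives $l(v)=(e')_v^+$ for some $e'\succeq_ve$. If $v\in U$, then $v\in A$ and $N(v)=e'$. If $v\in W$, then $v\notin R^-$, and $N(v)$ is the better of $S(v)$ and $e'$.
\end{proof}

By Claim \ref{cl:key}, an edge that blocks $N$ has both ends in $A\cup(W\setminus R^-)$. The nodes of $W\setminus R^-$ are at least as well off in $N$ as in $S$, so no such edge joins two of them. Thus \emph{every blocking edge has an end in $A$ and no end in $B$}. Claim \ref{cl:key} also shows that both ends of an edge inside $B$ prefer $N$ to that edge.

Let each end $v$ of an edge or loop $e$ contribute $1$ if $e\succ_vN(v)$, contribute $-3$ if $e\prec_vN(v)$, and contribute $0$ otherwise. Call the total $\omega(e)$. Let $\beta$ be $2$ on $A$, $-2$ on $B$ and $0$ elsewhere. We check that $\omega(e)\le\sum_{v\in e}\beta_v$.
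\begin{itemize}
\item For the edges and loops of $N$, both sides are $0$.
\item A blocking edge has $\omega=2$, and its $\beta$-sum is at least $2$.
\item An edge inside $B$ has $\omega=-6$, and its $\beta$-sum is $-4$.
\item Every other edge or loop has $\omega\le-2$, and its $\beta$-sum is at least $-2$.
\end{itemize}
Summing over the edges and loops of any matching $N'$ gives $\varphi(N',N)-3\varphi(N,N')\le\sum_v\beta_v=0$.
\end{proof}

This completes the proof of Theorem \ref{thm:alg}.

\subsection{Witnesses with few odd sets}

\begin{corollary}\label{cor:t}
Suppose that some popular matching of $G$ has a witness as in Theorem \ref{thm:bk} with at most $t$ sets of value $2$. Given $t$, a matching of unpopularity factor at most $3+10t$ can be found in time $|V|^{2t+\mathcal{O}(1)}$.
\end{corollary}
\begin{proof}
Let $M$ be this matching. Each set $Z$ of value $2$ has exactly one node that is not matched inside $Z$. By tightness, its other nodes have $\alpha=-1$. Delete the exceptional nodes and their partners, and call the deleted set $X$. Set $\alpha:=0$ on the remaining nodes of the odd sets, and set $y:=0$. This is a witness for the restriction of $M$ to $G-X$, so $G-X$ has a fractional popular matching.

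By trying all sets of at most $2t$ nodes, we therefore find such a set $X$ and a matching $N$ that has factor at most $3$ in $G-X$. Let $N'$ be a matching of $G$ and obtain $N''$ by removing its edges that meet $X$. Then
\[\varphi(N',N)\le\varphi(N'',N)+2|X|\le3\varphi(N,N'')+2|X|\le3\varphi(N,N')+10t.\]
While some matching makes a node better off and nobody worse off, replace $N$ by it. Such a matching can be found by weighted matching, and there are at most $2|E|$ replacements. They do not increase $\varphi(N',N)$ or decrease $\varphi(N,N')$. At the end, $\varphi(N',N)>0$ implies $\varphi(N,N')\ge1$, and the bound follows.
\end{proof}

\section{Hardness results}\label{sec:hard}

Both reductions start from \textbf{label cover}. An instance is a bipartite graph whose nodes are called \textbf{variables} and whose edges are called \textbf{constraints}. Each variable $w$ has a set $\Sigma_w$ of labels. Each constraint $uv$, with $u$ on the left, has a map $\pi_{uv}:\Sigma_u\to\Sigma_v$. A labeling $\sigma$ satisfies $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. The \textbf{value} of the instance is the largest fraction of constraints that one labeling satisfies.

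\begin{theorem}[\cite{ALMSS98,Raz98}]\label{thm:lc}
For every $\eta>0$ it is NP-hard to distinguish label cover instances of value $1$ from those of value at most $\eta$, with label sets of size bounded in terms of $\eta$.
\end{theorem}

Let $\Rightarrow$ be the smallest transitive relation on the pairs $(w,X)$, $X\subseteq\Sigma_w$, such that
\begin{itemize}
\item $(w,X)\Rightarrow(w,X')$ whenever $X\subseteq X'$;
\item $(u,\pi_{uv}^{-1}(Y))\Rightarrow(v,Y)$ and $(v,Y)\Rightarrow(u,\pi_{uv}^{-1}(Y))$ for every constraint $uv$ and every $Y\subseteq\Sigma_v$.
\end{itemize}
For bounded label sets it can be computed in polynomial time. If $\sigma$ satisfies all constraints and $(w,X)\Rightarrow(w',X')$, then $\sigma(w)\in X$ implies $\sigma(w')\in X'$. We omit the variables when they are clear.

\subsection{The common construction}\label{sub:common}

Fix an odd number $m\ge5$ and positive integers $h$ and $K$.

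\subsubsection*{Gadgets}

There is one \textbf{gadget} for every variable $w$ and every map $\rho:\Sigma_w\to\{1,2\}\times\mathbb{Z}_m$. It has two cycles $Z$ and $Z'$, on nodes $z_i$ and $z'_i$ for $i\in\mathbb{Z}_{3m}$. The node $z_i$ prefers $z_{i+1}$ to $z_{i-1}$. The orientation of $Z'$ will depend on the reduction.

For each pair $(\kappa,c)$ in the image of $\rho$ we add the edge $z_iz'_i$ with $i=3c+\kappa$. It is called a \textbf{port} of \textbf{kind} $\kappa$. Every node lies on at most one port.

A label $a$ defines a perfect matching of the gadget, its \textbf{state}. Let $r$ be the index of the port $\rho(a)$, called the \textbf{root}. The state consists of this port, the edges $z_{r+1}z_{r+2},\dots,z_{r-2}z_{r-1}$, and the corresponding edges of $Z'$. The kind of the state is the kind of its port.

An index $i\ne r$ is \textbf{high} if $(i-r)\bmod 3m$ is odd, and \textbf{low} otherwise. We use the same words for the port of index $i$. In particular, if $\rho(a)=(\kappa,c')$ and $c\neq c'$, then the port $(\kappa,c)$ is high exactly when $(c-c')\bmod m$ is odd.

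A node outside the root is \textbf{content} if it is matched to the better of its two cycle neighbors. So $z_i$ is content exactly when $i$ is high.

\begin{observation}\label{obs:cycle}
Consider one cyclically oriented cycle of a gadget, in some state.
\begin{enumerate}[a)]
\item If the root node ranks its port between its two cycle edges, then all cycle edges have weight $0$.
\item Suppose that the root node ranks its port above, respectively below, both cycle edges. Put $\alpha=-1$ on the content nodes and $\alpha=1$ on the other nodes outside the root. Put $\alpha=-1$, respectively $\alpha=1$, on the root node. Then every cycle edge $uv$ has weight $\alpha_u+\alpha_v$.
\end{enumerate}
\end{observation}
\begin{proof}
A cycle edge that avoids the root has exactly one content end and has weight $0$. The better neighbor of the root is content and votes against the root. The worse neighbor is not content and votes for the root. Adding the two votes of the root gives both statements.
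\end{proof}

\subsubsection*{Layers, links and tails}

Each reduction specifies a digraph on the set of all ports. We write $e\to e'$ for its arcs. The roommates instance has \textbf{layers} $1,\dots,K$. A \textbf{group} consists of $3^h$ copies of one gadget. Layer $j$ contains $n_j$ groups for every gadget, where $n_j$ is one more than the number of nodes in the layers after $j$. For fixed parameters the instance has polynomial size.

For every arc $e\to e'$, every copy of $e$ and every copy of $e'$ in a later layer, we join the $Z$-end of the former to the $Z'$-end of the latter. These edges are \textbf{links}. The links at a node are consecutive in its list.

Finally, place the copies in a group at the leaves of a complete ternary tree of height $h$. Join any two nodes of the $Z$-cycles of the group that are not yet adjacent. These edges are \textbf{tails}. The \textbf{height} of a tail is the height of the lowest tree node above both of its ends.

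Every node ranks its tails after all its other edges, in order of increasing height. Among tails of the same positive height, a node below child $s$ prefers those that lead to child $s+1$ to those that lead to child $s+2$ (modulo $3$). All remaining choices are arbitrary. The tails adapt the nested triangles that give the logarithmic lower bound of \cite{HK13}. The resulting graph is simple.

If $\sigma$ satisfies all constraints, let $M_\sigma$ be the perfect matching that puts every copy of every gadget of $w$ in the state of $\sigma(w)$. Tails have weight $-2$ and loops have weight $-1$ for $M_\sigma$. So they are covered whenever $\alpha\ge-1$.

For a node $x$ that lies on a port, define its \textbf{slack} as $s(x):=\alpha_x-\vote_x(c,M_\sigma(x))$, where $c$ stands at the position of the links of $x$. A link $xx'$ is covered if $s(x)+s(x')\ge0$.

\begin{lemma}\label{lem:force}
If $\uf(N)<2h$, then for every gadget and every layer, $N$ contains a port of some copy of this gadget in this layer.
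\end{lemma}
\begin{proof}
Fix a group and let $T^*$ be the union of its $Z$-cycles. We first show that some edge of $N$ leaves $T^*$. Suppose not.

Identify each tree node with the odd set $T\subseteq T^*$ of nodes below it. Call $x\in T$ \textbf{exposed in $T$} if it is not matched inside $T$. Such a node is unmatched, or it is matched by a tail of greater height than $T$. Therefore it prefers every edge inside $T$ to $N(x)$. Each $T$ has an odd number of exposed nodes.

Since $\uf(N)$ is finite, no matching helps some node without hurting another. This has two consequences. First, $T^*$ has only one exposed node $x_0$, as two of them could be matched together. Second, at most one edge of $N$ joins any two siblings of the tree, as two such edges could be exchanged for one edge inside each sibling.

Suppose that $T$ is not a leaf and has a unique exposed node $x$. Number its children $T_0,T_1,T_2$ cyclically so that $x\in T_0$. By parity, $T_1$ and $T_2$ each have exactly one exposed node. Let $x'$ be the one in $T_1$, and let $y$ be its partner. Then $xy$ is blocking: if $y\in T_0$, the edge $xy$ lies inside $T_0$, and if $y\in T_2$, then $y$ prefers $T_0$ to $T_1$. We continue with $T_1$ and $x'$.

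This gives an alternating path $x_0,y_1,x_1,\dots,y_h,x_h$ in which all edges $x_{i-1}y_i$ are blocking. Switching along it helps $2h$ nodes and hurts only $x_h$, a contradiction.

So every group has an edge of $N$ that leaves its set $T^*$. Such an edge is a port or a link to a later layer. By the choice of $n_j$, not all $n_j$ groups of a gadget can use links.
\end{proof}

For such a matching $N$ we fix one port of $N$ for each gadget and each layer, and call it \textbf{selected}. Suppose that $e_1\to\dots\to e_q$ are selected in strictly increasing layers. Then we can \textbf{switch} along them: replace these $q$ edges of $N$ by the $q-1$ links between them. Two nodes become unmatched.

\subsection{The constant 3 is optimal}

\begin{theorem}\label{thm:three}
For every fixed $\lambda<3$, it is NP-hard to distinguish roommates instances with strict preferences that have a fractional popular matching from those in which every matching $N$ has $\uf(N)>\lambda$.
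\end{theorem}
\begin{proof}
We use Theorem \ref{thm:lc} with $\eta=1/40$, and take $m=5$ and $h=2$. Choose $q$ with $(3q-1)/(q+1)>\lambda$. Let $C$ be a constant that bounds the number of ways to choose one port in each gadget of two variables, and put $K:=4qC$.

Orient $Z'$ opposite to $Z$, so that $z'_i$ is content exactly when $i$ is low. The lists, before the tails, are the following.
\begin{center}
\begin{tabular}{ll}
both ends of a port of kind 1: & better cycle edge, links, port, worse cycle edge;\\
$Z$-end of a port of kind 2: & port, cycle edges, links;\\
$Z'$-end of a port of kind 2: & cycle edges, links, port.
\end{tabular}
\end{center}
For a gadget $g$, let $Q(g)$ be the set of labels whose state has kind 2. For a port $e$, let $\Hi(e)$ and $\Lo(e)$ be the sets of labels for which $e$ is high and low. Let $e$ be a port of kind 1 in $g$, and let $e'$ be a port of kind 2 in $g'$. The arcs are
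\begin{align*}
e\to e'&\quad\text{if}\quad Q(g')\setminus\Hi(e')\Rightarrow Q(g)\quad\text{or}\quad Q(g')\Rightarrow Q(g)\cup\Hi(e),\\
e'\to e&\quad\text{if}\quad Q(g')\setminus\Lo(e')\Rightarrow Q(g)\quad\text{or}\quad Q(g')\Rightarrow Q(g)\cup\Lo(e).
\end{align*}
There are no other arcs. Note that both arcs are present if $Q(g')\Rightarrow Q(g)$.

\begin{claim}
If $\sigma$ satisfies all constraints, then $M_\sigma$ is fractional popular.
\end{claim}
\begin{proof}
Put $\alpha=0$ on copies in a state of kind 1. On copies in a state of kind 2, use Observation \ref{obs:cycle} b) for both cycles. In both cases $\alpha_{z'_i}=-\alpha_{z_i}$ for all $i$. So $\sum_v\alpha_v=0$, and the cycle edges are tight. Every port has weight $0$ and is tight as well. The slacks $(s(z_i),s(z'_i))$ at the ends of a port are these:
\begin{center}
\begin{tabular}{c|ccc|c}
 & \multicolumn{3}{c|}{state of the same kind} & state of the\\
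 & root & high & low & other kind\\\hline
port of kind 1 & $(-1,-1)$ & $(1,-1)$ & $(-1,1)$ & $(0,0)$\\
port of kind 2 & $(0,0)$ & $(0,2)$ & $(2,0)$ & $(1,1)$
\end{tabular}
\end{center}
Take $e,g,e',g'$ as above. The table shows that a link between $e$ and $e'$ is covered, except possibly when $g$ is in a state of kind 1 and $g'$ is in a state of kind 2. In that case, the definition of an arc $e\to e'$ guarantees that $e$ or $e'$ is high. The definition of an arc $e'\to e$ guarantees that $e$ or $e'$ is low. Either way the two relevant slacks have a nonnegative sum. So $(\alpha,0)$ is a witness.
\end{proof}

Now let the label cover instance have value at most $1/40$, and suppose that $\uf(N)\le\lambda$. Lemma \ref{lem:force} applies. Call a constraint $uv$ \textbf{bad} in a layer if the ports selected there for the gadgets of $u$ and $v$ span a directed cycle. We decode the other constraints through small sets of labels, following the method of \cite{AGH17}.

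\begin{claim}\label{cl:bad}
In every layer, at least half of the constraints are bad.
\end{claim}
\begin{proof}
Fix a layer, and a variable $w$ whose selected ports span no directed cycle. If $g,g'$ are gadgets of $w$ with $Q(g')\subseteq Q(g)$, and $g'$ selects a port of kind 2, then so does $g$. Otherwise the two ports would form a cycle. Hence the selected kind depends only on $Q(g)$. Call $Q\subseteq\Sigma_w$ \textbf{large} if this kind is 2, and \textbf{small} otherwise. Supersets of large sets are large. The empty set is small and $\Sigma_w$ is large, since their gadgets have ports of only one kind.

\emph{A minimal large set $Q$ has at most four labels.} Otherwise split $Q$ into five nonempty blocks. For each block $P$ fix a gadget with set $Q\setminus P$. Its selected port $e_P$ has kind 1. For each bijection $\tau$ from the blocks to $\mathbb{Z}_5$, fix a gadget with set $Q$ that maps the labels of $P$ to $(2,\tau(P))$. Its selected port $e_\tau$ has kind 2.

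Write $P\lhd P'$ if $P\subseteq\Hi(e_\tau)$ and $P'\subseteq\Lo(e_\tau)$ for some $\tau$. In this case $e_P\to e_\tau\to e_{P'}$, so the relation $\lhd$ is acyclic. Number the blocks $P_0,\dots,P_4$ so that $P_i\lhd P_j$ implies $i<j$, and take $\tau(P_i)=i$. If $e_\tau$ is the port $(2,c)$, then $P_{c-1}\lhd P_{c-2}$ and $P_{c-3}\lhd P_{c-4}$, with indices modulo $5$. The first relation forces $c-1\equiv0$ and the second forces $c-3\equiv0$. This is a contradiction.

\emph{A maximal small set $Q$ misses at most four labels.} Otherwise split its complement into five nonempty blocks. Let $e_P$ be the selected port of a gadget with set $Q\cup P$, which has kind 2. Let $e_\tau$ be the selected port of a gadget with set $Q$ that maps $P$ to $(1,\tau(P))$, which has kind 1. With $\lhd$ defined as before, $P\lhd P'$ now gives $e_{P'}\to e_\tau\to e_P$. So $\lhd$ is acyclic, and the same contradiction follows.

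For each such variable on the left, let $L_u$ be a minimal large set. For each one on the right, let $L_v$ be the complement of a maximal small set. Let $uv$ be a constraint that is not bad. Then $\pi_{uv}(L_u)$ meets $L_v$. Otherwise $(u,L_u)\Rightarrow(v,\Sigma_v\setminus L_v)$, and two selected ports would form a cycle.

Choose a label uniformly from each list. Every constraint that is not bad is satisfied with probability at least $1/16$. Since $1/32>1/40$, fewer than half of the constraints can be of this kind.
\end{proof}

By Claim \ref{cl:bad}, some constraint is bad in at least $K/2$ layers. In at least $2q$ of these, the gadgets of its two variables select the same ports. These ports span a directed cycle, along which the kinds alternate. Walking around it, we get ports
\[e_1\to e'_1\to\dots\to e_q\to e'_q,\]
selected in strictly increasing layers, where $e_i$ has kind 1 and $e'_i$ has kind 2.

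Switch along them. The $Z'$-end of $e_1$ and the $Z$-ends of $e'_1,\dots,e'_q$ become worse off. The other $3q-1$ ends become better off. Hence $\uf(N)\ge(3q-1)/(q+1)>\lambda$, a contradiction.
\end{proof}

\subsection{Witnesses with odd sets}

A label cover instance is \textbf{rich 2-to-1} if, for some $n$, it has the following three properties. Left variables have $2n$ labels and right variables have $n$. Every map $\pi_{uv}$ is two-to-one. For every left variable $u$, the fibers of a uniformly random constraint at $u$ form a uniformly random partition of $\Sigma_u$ into pairs.

\begin{conjecture}[Rich 2-to-1 with perfect completeness; Braverman, Khot and Minzer \cite{BKM21}]
For every $\eta>0$ there is an $n$ such that it is NP-hard to distinguish rich 2-to-1 instances with this $n$ and value $1$ from those of value at most $\eta$.
\end{conjecture}

Our decoding uses Shapley values, an idea of Brakensiek, Guruswami and Sandeep \cite{BGS21}. Let $F$ be a monotone function on the subsets of a finite set $\Sigma$. The \textbf{Shapley value} of $a\in\Sigma$ is $\Phi_F(a):=\mathbb{E}[F(T\cup\{a\})-F(T)]$, where $T$ is the set of elements before $a$ in a uniformly random order. These values are nonnegative and sum to $F(\Sigma)-F(\emptyset)$. Let $\mu_p(F)$ be the mean of $F$ on a random set that contains each element independently with probability $p$.

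\begin{theorem}[Kalai \cite{Kal04}; see also \cite{KS06}]\label{thm:kalai}
For every $\varepsilon>0$ there is a $\gamma\in(0,1)$ with the following property. If a nonconstant monotone function $F:2^\Sigma\to\{0,1\}$ has all Shapley values below $\gamma$, then there is an interval of length at most $\varepsilon$ such that $\mu_p(F)\le\varepsilon$ for $p$ to its left and $\mu_p(F)\ge1-\varepsilon$ for $p$ to its right.
\end{theorem}

\begin{theorem}\label{thm:odd}
Assume the Rich 2-to-1 Conjecture with perfect completeness. Then for every fixed $\lambda\ge1$, it is NP-hard to distinguish roommates instances with strict preferences that have a popular matching from those in which every matching $N$ has $\uf(N)>\lambda$.
\end{theorem}
\begin{proof}
Put $k:=\lceil\lambda\rceil+1$, $h:=k$, $m:=16k+1$, $K:=16km$ and $\varepsilon:=1/(4km)$. Take $\gamma$ from Theorem \ref{thm:kalai}, and apply the conjecture with some $\eta<\gamma^2/(64k^2)$.

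This time $Z'$ has the same orientation as $Z$. A port of kind 1 is ranked between the two cycle edges at its $Z$-end, and below both at its $Z'$-end. For a port of kind 2 the two ends exchange their roles. At every node the links come directly above the port.

For a port $e$ of kind $\kappa$, let $X(e)$ be the set of labels whose state has kind $\kappa$ and makes $e$ low. Let $X^+(e)$ consist of $X(e)$ and the labels whose state contains $e$. Arcs join only ports of the same kind:
\begin{align*}
\text{kind 1:}\quad e\to e'&\quad\text{if}\quad X^+(e)\Rightarrow X(e'),\\
\text{kind 2:}\quad e\to e'&\quad\text{if}\quad X^+(e')\Rightarrow X(e).
\end{align*}

\begin{claim}
If $\sigma$ satisfies all constraints, then $M_\sigma$ is popular.
\end{claim}
\begin{proof}
For a copy in a state of kind 1, put $\alpha=-1$ on $Z$ and $y_Z=2$, and use Observation \ref{obs:cycle} b) on $Z'$. For a state of kind 2, exchange $Z$ and $Z'$. The two cycles contribute $-1$ and $1$ to the objective, and all cycle edges are tight. The port at the root is tight too. The slacks $(s(z_i),s(z'_i))$ are these:
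\begin{center}
\begin{tabular}{c|ccc|c}
 & \multicolumn{3}{c|}{state of the same kind} & state of the\\
 & root & high & low & other kind\\\hline
port of kind 1 & $(-2,0)$ & $(0,0)$ & $(-2,2)$ & $(0,0)$\\
port of kind 2 & $(0,-2)$ & $(0,0)$ & $(2,-2)$ & $(0,0)$
\end{tabular}
\end{center}
A port outside the matching gets the same votes as the links directly above it. By the table it is tight.

Consider an arc $e\to e'$ of kind 1. The $Z$-end of $e$ has negative slack only if the label of its variable lies in $X^+(e)$. In that case the label for $e'$ lies in $X(e')$, so the $Z'$-end of $e'$ has slack $2$. Hence the link is covered. Kind 2 is symmetric.
\end{proof}

Now let the value be at most $\eta$, and suppose that $\uf(N)\le\lambda$. A random labeling satisfies a fraction $1/n$ of the constraints in expectation, so $n\ge1/\eta\ge k/\gamma$.

Lemma \ref{lem:force} provides selected ports. A \textbf{chain} is a sequence $e_1\to\dots\to e_q$ of ports selected in strictly increasing layers, and $q$ is its length. Switching along it helps $2(q-1)$ nodes and hurts two. Hence every chain has length at most $k$.

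For a variable $w$ and $X\subseteq\Sigma_w$ we define two numbers, each equal to $0$ if no suitable chain exists.
\begin{itemize}
\item $F^1_{w,j}(X)$ is the greatest length of a chain of kind 1 whose last port $e$ lies in a layer at most $j$ and satisfies $X^+(e)\Rightarrow(w,X)$.
\item $F^2_{w,j}(X)$ is the greatest length of a chain of kind 2 whose first port $e$ lies in a layer at least $j$ and satisfies $X^+(e)\Rightarrow(w,X)$.
\end{itemize}
These functions are monotone and take values in $\{0,\dots,k\}$. For each constraint $uv$,
\begin{equation}\label{eq:minor}
F^\kappa_{v,j}(Y)=F^\kappa_{u,j}(\pi_{uv}^{-1}(Y)).
\end{equation}
Write $\widehat F^1_{w,j}:=F^1_{w,j-1}$ and $\widehat F^2_{w,j}:=F^2_{w,j+1}$, so that $\widehat F^\kappa_{w,j}\le F^\kappa_{w,j}$. Let $e$ be a port of kind $\kappa$ that is selected in layer $j$ for a gadget of $w$. It extends every chain counted by $\widehat F^\kappa_{w,j}(X(e))$. Therefore
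\begin{equation}\label{eq:jump}
F^\kappa_{w,j}(X^+(e))\ge\widehat F^\kappa_{w,j}(X(e))+1.
\end{equation}

Below, a random left variable is the left end of a uniformly random constraint.

\begin{claim}\label{cl:shap}
There are $j$ and $\kappa$ such that, with probability at least $1/4$, a random left variable $u$ has a label $a_u$ with $\Phi_{F^\kappa_{u,j}}(a_u)\ge\gamma$.
\end{claim}
\begin{proof}
For $\theta\in[0,1]$ put $\theta_1:=\theta$ and $\theta_2:=1-\theta$. Choose a random gadget of $u$ by mapping each label independently to $(\kappa,c)$ with probability $\theta_\kappa/m$. Extend the definitions of $X$ and $X^+$ to all $2m$ pairs $(\kappa,c)$, whether or not they occur as ports. For a pair of kind $\kappa$, these two sets contain each label independently with the respective probabilities
\[p_\kappa:=\theta_\kappa\frac{m-1}{2m}\qquad\text{and}\qquad p^+_\kappa:=\theta_\kappa\frac{m+1}{2m}.\]
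The difference $F^\kappa_{u,j}(X^+)-\widehat F^\kappa_{u,j}(X)$ is nonnegative for every pair. By (\ref{eq:jump}) it is at least $1$ for one of them. Summing and taking expectations gives
\begin{equation}\label{eq:exp}
1\le m\sum_{\kappa=1}^2\Big(\mu_{p^+_\kappa}(F^\kappa_{u,j})-\mu_{p_\kappa}(F^\kappa_{u,j})\Big)+m\,\delta_{u,j}(\theta),
\end{equation}
where $\delta_{u,j}(\theta):=\sum_\kappa\mu_{p_\kappa}(F^\kappa_{u,j}-\widehat F^\kappa_{u,j})\ge0$.

The sum over $j$ telescopes, so $\sum_j\delta_{u,j}(\theta)\le2k$. Fix a layer $j$ for which the mean of $\int_0^1\delta_{u,j}$ over $u$ is at most $2k/K=1/(8m)$. Then $\int_0^1\delta_{u,j}<1/(4m)$ with probability at least $1/2$.

Take such a $u$, and suppose that all Shapley values of $F^1_{u,j}$ and $F^2_{u,j}$ are below $\gamma$. Each of these functions is the sum of the $k$ monotone indicators of the events $F^\kappa_{u,j}\ge\ell$. The indicators also have all Shapley values below $\gamma$, so Theorem \ref{thm:kalai} gives an interval for each nonconstant one.

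The segment $[p_\kappa,p_\kappa^+]$ lies within distance $1/(2m)$ of $\theta_\kappa/2$. Hence it meets one given interval for a set of $\theta$ of measure at most $2(\varepsilon+1/m)\le4/m$. There are at most $2k$ intervals, and $8k/m\le1/2$. So for a set of $\theta$ of measure at least $1/2$, every indicator contributes at most $\varepsilon$ to the sum in (\ref{eq:exp}).

For these $\theta$ we get $1\le2km\varepsilon+m\delta_{u,j}(\theta)$, that is, $\delta_{u,j}(\theta)\ge1/(2m)$. This contradicts the choice of $u$. So one of the two functions has a Shapley value of at least $\gamma$, and we take the value of $\kappa$ that occurs more often.
\end{proof}

Fix these $j$ and $\kappa$, and write $F_w:=F^\kappa_{w,j}$.

\begin{claim}\label{cl:proj}
If $a_u$ is defined and $uv$ is a random constraint at $u$, then $\Phi_{F_v}(\pi_{uv}(a_u))\ge\gamma/4$ with probability at least $\gamma/(4k)$.
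\end{claim}
\begin{proof}
Order the labels of $u$ other than $a_u$ at random, and let $T_i$ consist of the first $i$ of them. Put $d_i:=\mathbb{E}[F_u(T_i\cup\{a_u\})-F_u(T_i)]$. Then $\sum_{i=0}^{2n-1}d_i=2n\,\Phi_{F_u}(a_u)\ge2n\gamma$.

For a fixed order and a fixed $\ell$, the indices $i$ with $F_u(T_i)<\ell\le F_u(T_i\cup\{a_u\})$ form an interval. Hence $\sum_{i\text{ even}}d_i\ge(2n\gamma-k)/2$.

By richness, the union of $i$ random fibers other than that of $a_u$ is distributed as $T_{2i}$. Adding the fiber of $a_u$ increases $F_u$ at least as much as adding $a_u$ alone. With (\ref{eq:minor}) we obtain
\[\mathbb{E}\,\Phi_{F_v}(\pi_{uv}(a_u))\ge\frac1n\sum_{i=0}^{n-1}d_{2i}\ge\gamma-\frac k{2n}\ge\frac\gamma2.\]
The claim follows because the Shapley values of $F_v$ are at most $k$.
\end{proof}

Label each left variable $u$ by $a_u$, if it is defined. A right variable $v$ has at most $4k/\gamma$ labels of Shapley value at least $\gamma/4$. Give it one of them uniformly at random, if there is any. Label the remaining variables arbitrarily. By Claims \ref{cl:shap} and \ref{cl:proj}, the expected fraction of satisfied constraints is at least
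\[\frac14\left(\frac{\gamma}{4k}\right)^2>\eta.\]
This contradiction proves the theorem.
\end{proof}

\section*{Open questions}

Theorem \ref{thm:odd} is conditional. Without the conjecture, our results give hardness for instances with a popular matching only below $3$. Can the conjecture be removed? In the other direction, can a factor $o(\log|V|)$ be reached in polynomial time whenever a popular matching exists? A first step would be to make the running time in Corollary \ref{cor:t} polynomial for all $t$, and to reduce the factor there to $\mathcal{O}(\log(t+2))$.

\begin{thebibliography}{99}

\bibitem{ALMSS98} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45:501--555, 1998.

\bibitem{AGH17} P.~Austrin, V.~Guruswami, and J.~H{\aa}stad. $(2+\varepsilon)$-Sat is NP-hard. \emph{SIAM Journal on Computing}, 46:1554--1573, 2017.

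\bibitem{BK23} E.~B\'erczi-Kov\'acs and K.~Kosztol\'anyi. Testing popularity in linear time via maximum matching. arXiv:2312.01880, 2023.

\bibitem{BCF08} P.~Bir\'o, K.~Cechl\'arov\'a, and T.~Fleiner. The dynamics of stable matchings and half-matchings for the stable marriage and roommates problems. \emph{International Journal of Game Theory}, 36:333--352, 2008.

\bibitem{BGS21} J.~Brakensiek, V.~Guruswami, and S.~Sandeep. Conditional dichotomy of Boolean ordered promise CSPs. In \emph{ICALP}, 2021.

\bibitem{BKM21} M.~Braverman, S.~Khot, and D.~Minzer. On rich 2-to-1 games. In \emph{ITCS}, 2021.

\bibitem{CF05} K.~Cechl\'arov\'a and T.~Fleiner. On a generalization of the stable roommates problem. \emph{ACM Transactions on Algorithms}, 1:143--156, 2005.

\bibitem{FK22} Y.~Faenza and T.~Kavitha. Quasi-popular matchings, optimality, and extended formulations. \emph{Mathematics of Operations Research}, 47:427--457, 2022.

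\bibitem{FKPZ19} Y.~Faenza, T.~Kavitha, V.~Powers, and X.~Zhang. Popular matchings and limits to tractability. In \emph{SODA}, pages 2790--2809, 2019.

\bibitem{Gar75} P.~G\"ardenfors. Match making: assignments based on bilateral preferences. \emph{Behavioral Science}, 20:166--173, 1975.

\bibitem{GMSZ21} S.~Gupta, P.~Misra, S.~Saurabh, and M.~Zehavi. Popular matching in roommates setting is NP-hard. \emph{ACM Transactions on Computation Theory}, 13(2), 2021.

\bibitem{GI89} D.~Gusfield and R.~W. Irving. \emph{The Stable Marriage Problem: Structure and Algorithms}. MIT Press, 1989.

\bibitem{HK13} C.-C. Huang and T.~Kavitha. Near-popular matchings in the roommates problem. \emph{SIAM Journal on Discrete Mathematics}, 27:43--62, 2013.

\bibitem{HK17} C.-C. Huang and T.~Kavitha. Popularity, mixed matchings, and self-duality. In \emph{SODA}, 2017.

\bibitem{Kal04} G.~Kalai. Social indeterminacy. \emph{Econometrica}, 72:1565--1581, 2004.

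\bibitem{KS06} G.~Kalai and S.~Safra. Threshold phenomena and influence. In \emph{Computational Complexity and Statistical Physics}. Oxford University Press, 2006.

\bibitem{Kav18} T.~Kavitha. Max-size popular matchings and extensions. arXiv:1802.07440, 2018.

\bibitem{Kav19} T.~Kavitha. Popular roommates in simply exponential time. In \emph{FSTTCS}, 2019.

\bibitem{KWY26} K.~Kawarabayashi, H.~Wada, and M.~Yoneda. A sub-$3^n$ upper bound on the number of stable matchings. arXiv:2611.06604, 2026.

\bibitem{McC08} R.~M. McCutchen. The least-unpopularity-factor and least-unpopularity-margin criteria for matching problems with one-sided preferences. In \emph{LATIN}, pages 593--604, 2008.

\bibitem{Raz98} R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27:763--803, 1998.

\bibitem{RI18} S.~Ruangwises and T.~Itoh. Unpopularity factor in the marriage and roommates problems. arXiv:1803.09435, 2018.

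\bibitem{Tan91} J.~J.~M. Tan. A necessary and sufficient condition for the existence of a complete stable matching. \emph{Journal of Algorithms}, 12:154--178, 1991.

\end{thebibliography}

\end{document}
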